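# Sharp Rates and Limits for Smoothing-based Profiled Estimation of Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed data, the profiled estimate of the parameters of a differential equation is known to approach the estimate based on exact solutions as the smoothing parameter $\lambda$ grows, provided that all minimizers involved are unique. We remove uniqueness and determine the rate. We assume that the vector field is Lipschitz in the state and that the square root of the loss is Lipschitz, as it is for least squares.

Wherever the inner problem has a minimizer, the profiled and exact criteria agree within a factor $(1+\kappa/\lambda)^2$, and we find the best constant $\kappa$. Suppose further that the near-optimal parameters and initial values form a compact set. If the exact criterion grows with power $m\ge2$ away from its minimizers, the estimate approaches them at rate $\lambda^{-1/m}$. This improves to $\lambda^{-1/(m-\beta)}$ when the field and the loss have $\beta$-Hölder derivatives, and all these exponents are attained. With such derivatives, every limit point maximizes an adjoint energy among the best fits. For analytic problems the set of estimates converges even when the parameters are not identifiable, and a unique estimate has a convergent expansion in fractional powers of $1/\lambda$. For $C^\infty$ problems convergence can fail.

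## 1 Introduction

Consider a system
$$\dot x(t)=f(x,t|\theta),\qquad t\in[0,T],\quad x(t)\in\mathbb R^d,\quad\theta\in\Theta\subset\mathbb R^p, \tag{1}$$
in which any known inputs have been absorbed into $f$. Agreement with data collected at times $t_1<\dots<t_n$ is measured by a loss $l(x)=\ell(x(t_1),\dots,x(t_n))\ge0$. The usual choice is a weighted sum of squared errors over the observed components.

The method of [Ramsay *et al.* 2007] has two levels. For each $\theta$, the *inner optimization* minimizes
$$J(x|\theta)=l(x)+\lambda P(x|\theta),\qquad P(x|\theta)=\int_0^T|\dot x-f(x,t|\theta)|^2\,dt, \tag{2}$$
over $x\in W^{1,2}([0,T];\mathbb R^d)$. The *outer optimization* chooses the value $\theta(\lambda)$ whose inner minimizer has the smallest loss $l$.

Theorem 2.5 of [Hooker 2007] states that $\theta(\lambda)$ tends to the estimate $\theta^*$ obtained by fitting exact solutions of (1). It restricts $x$ and $\theta$ to bounded sets, and it requires the inner minimizers, $\theta(\lambda)$ and $\theta^*$ to be unique. It gives no rate.

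[Qi and Zhao 2010] treat the initial values as outer parameters. They bound the distance between the smooth and the exact solution by a term of order $\lambda^{-1/2}$ plus a basis error, with a constant exponential in $T$. From this they obtain consistency and efficiency for identifiable models as $n$ and $\lambda$ grow. For single-level quadratic penalties, the rate $1/\lambda$ at a smooth nondegenerate minimum is classical [Fiacco and McCormick 1968]. [van Leeuwen and Herrmann 2016] derive it for linear state equations with an invertible reduced Hessian, and identify the squared norm of the forcing-to-data map as the natural scale of $\lambda$. These results do not give the rate of $\theta(\lambda)$ for rough fields or degenerate minima. Nor do they say which of several best fits it chooses.

We answer these questions for fixed data, with $f$ Lipschitz in $x$ and $\sqrt l$ Lipschitz.

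- Theorems 2.1 and 2.2 compare profiling with exact fitting at every $\lambda>0$. They require inner minimizers to exist, but need no boundedness, uniqueness or differentiability.
- Theorem 2.3 is the main result. Under compactness, growth and smoothness conditions it gives the optimal rates and a rule that selects among the best fits. A quadratic minimum yields only $\lambda^{-1/2}$ for Lipschitz $f$. The familiar rate $1/\lambda$ is the endpoint $m=2$, $\beta=1$.
- Theorem 2.4 proves convergence for analytic problems, under the same compactness condition and with no identifiability assumption.

Section 3 shows that these results are sharp. It also treats a two-compartment model whose two rates cannot be told apart from data. There, unless the fit is exact, profiling always assigns the larger rate to absorption in the limit.

Several of the ideas have precedents. Treating the defect $\dot x-f$ as a control follows [Brunel and Clairon 2015]. Deriving rates from growth conditions, and selecting minimizers by a first-order correction, are standard for single-level problems [Bonnans and Shapiro 2000], [Attouch 1996]. O-minimal geometry has been applied to central paths by [Graña Drummond and Peterzil 2002] and [Basu and Mohammad-Nezhad 2025]. The additional difficulty here is that the two levels minimize different criteria, so the outer criterion can be discontinuous when inner minimizers are not unique.

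## 2 Theorems and Proofs

Throughout, $\varepsilon=1/\lambda$ and $\|\cdot\|$ is the norm of $L^2[0,T]$. Fix weights $w_k>0$ and put $\|x\|_w^2=\sum_kw_k|x(t_k)|^2$. The set $\Theta$ is closed, and $f$ is defined for $\theta$ in a neighbourhood of it. Two assumptions are always in force.

**(A1)** The field $f$ is measurable in $t$, continuous in $(x,\theta)$ and bounded on compact sets. It is $L$-Lipschitz in $x$ for $\theta\in\Theta$.

**(A2)** For all $x,x'$ we have $|\sqrt{l(x)}-\sqrt{l(x')}|\le\|x-x'\|_w$.

Assumption (A2) holds for weighted least squares on any subset of the components. It also holds, with $w_k=M/2$, for any $\ell\ge0$ with $M$-Lipschitz gradient, since then $|\nabla\ell|^2\le2M\ell$.

### 2.1 Preliminaries

Fix $s\in[0,T]$ and a nonempty closed set $\mathcal A\subset\mathbb R^d$. We require $x(s)\in\mathcal A$ in (2). The original method has $\mathcal A=\mathbb R^d$, and then $s$ may be chosen freely. Other choices of $\mathcal A$ allow known or bounded initial values.

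For $z=(a,\theta)\in Z=\mathcal A\times\Theta$ and $v\in L^2$, let $x_{z,v}$ solve
$$\dot x=f(x,t|\theta)+v,\qquad x(s)=a.$$
Every admissible function has this form, and $P(x_{z,v}|\theta)=\|v\|^2$. Exact fitting is described by
$$S(z)=l(x_{z,0}),\qquad H_\infty(\theta)=\inf_aS(a,\theta),\qquad S_*=\inf_ZS,\qquad Z_*=\{z\in Z:S(z)=S_*\}.$$

Let $H_\lambda(\theta)$ be the infimum of $l$ over the inner minimizers at $\theta$. A *profiled estimate* is an inner minimizer $\hat x$, at some value $\theta(\lambda)$, with $l(\hat x)=\inf_\Theta H_\lambda$. We write $z(\lambda)=(\hat x(s),\theta(\lambda))$. When the minimizers are unique this is the usual definition.

Let $I_k$ be the interval between $s$ and $t_k$. Let $\kappa=\kappa(s)$ be the largest eigenvalue of the matrix
$$\Gamma_s(j,k)=\sqrt{w_jw_k}\int_{I_j\cap I_k}e^{L(|t_j-u|+|t_k-u|)}\,du .$$

**Lemma 2.1.** *For all $z,v,v'$ we have $\|x_{z,v}-x_{z,v'}\|_w\le\sqrt\kappa\,\|v-v'\|$. Consequently*
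$$\sqrt{S(z)}\le\sqrt{l(x_{z,v})}+\sqrt\kappa\,\|v\|,\qquad S(z)\le(1+\kappa\varepsilon)J(x_{z,v}|\theta). \tag{3}$$

*Proof.* Gronwall's inequality, applied forwards or backwards from $s$, gives
$$|x_{z,v}(t_k)-x_{z,v'}(t_k)|\le\int_{I_k}e^{L|t_k-u|}|v(u)-v'(u)|\,du.$$
After multiplication by $\sqrt{w_k}$, the right side is the $k$th entry of $G|v-v'|$ for an operator $G$ with $GG^\top=\Gamma_s$. This proves the first claim. The first inequality in (3) follows from (A2), and the second from Cauchy–Schwarz. □

When $\mathcal A=\mathbb R^d$ we may use $\kappa_L=\min_s\kappa(s)$. Taking the trace at $s=T/2$ gives
$$\kappa_L\le\Big(\sum_kw_k\Big)\frac{e^{LT}-1}{2L}.$$
If $t_1=0$ and $t_n=T$, the diagonal entries give the reverse inequality with $\min(w_1,w_n)$ in place of the sum.

Only the conclusion of Lemma 2.1 is used in this section, so a smaller valid constant may replace $\kappa$. For example, suppose $\langle f(x)-f(x'),x-x'\rangle\le-\mu|x-x'|^2$ with $\mu>0$, and take $s=0$. The same proof then allows $\kappa=\mu^{-1}\sup_u\sum_{t_k\ge u}w_ke^{-\mu(t_k-u)}$. For a fixed sampling interval and bounded weights, this is bounded independently of $T$.

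**Lemma 2.2.** *If $z_j\to z$ in $Z$ and $v_j\to v$ weakly in $L^2$, then $x_{z_j,v_j}\to x_{z,v}$ uniformly.*

*Proof.* Put $x=x_{z,v}$. By Gronwall's inequality the uniform distance is at most $e^{LT}$ times
$$|a_j-a|+\int_0^T|f(x,t|\theta_j)-f(x,t|\theta)|\,dt+\sup_t\Big|\int_s^t(v_j-v)\Big|.$$
The second term tends to zero by dominated convergence. The third does so because integration is a compact map from $L^2$ to $C[0,T]$. □

The following conditions are assumed only where stated.

**(C)** For some $\eta>0$, the set $K=\{z\in Z:S(z)\le S_*+\eta\}$ is compact.

**(G$_m$)** For some $c>0$, $S(z)-S_*\ge c\operatorname{dist}(z,Z_*)^m$ on $K$. Here $m\ge2$.

**(D$_\beta$)** On compact sets, uniformly in $t$, $f$ is Lipschitz and $\partial f/\partial x$ is $\beta$-Hölder in $(x,\theta)$. Also $\nabla\ell$ is locally $\beta$-Hölder. Here $0<\beta\le1$.

Condition (C) holds if $\mathcal A$ and $\Theta$ are compact. It also holds for least squares if $\Theta$ is compact and the whole state is observed at one time. It implies that $Z_*$ is nonempty and compact.

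For large $\lambda$, fields that are only locally Lipschitz, such as polynomials, are covered provided that $Z$ is compact and $x_{z,0}$ exists on $[0,T]$ for all $z\in Z$. Indeed, these solutions lie in one ball, and we may cut $f$ off smoothly outside a larger ball. For either field, a function with $\lambda P\le\max_ZS$ stays in the larger ball by Gronwall's inequality. The two problems therefore have the same inner minimizers.

### 2.2 The inner optimization

**Theorem 2.1.** *Let $\lambda>0$ and let $x=x_{z,v}$ be any inner minimizer at $\theta$. Then*
$$\|v\|\le\frac{\sqrt{\kappa\,l(x)}}{\lambda},\qquad l(x)\le H_\infty(\theta)\le S(z)\le\Big(1+\frac\kappa\lambda\Big)^2l(x). \tag{4}$$
*For $\mathcal A=\mathbb R^d$ the constant $\kappa=\kappa_L$ is optimal for every $L$, every $\lambda$ and every choice of $n\ge2$ times and weights.*

*Proof.* Comparison with exact solutions gives $l(x)\le J(x|\theta)\le H_\infty(\theta)$. Next compare $x$ with $x_{z,(1-\tau)v}$ for $0<\tau<1$. By (A2) and Lemma 2.1,
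$$l(x)+\lambda\|v\|^2\le\big(\sqrt{l(x)}+\tau\sqrt\kappa\,\|v\|\big)^2+\lambda(1-\tau)^2\|v\|^2 .$$
Subtract the left side, divide by $\tau$ and let $\tau\to0$. This gives $\lambda\|v\|^2\le\sqrt{\kappa\,l(x)}\,\|v\|$. Inserting the resulting bound on $\|v\|$ in (3) completes (4). Optimality is shown in Section 3.1. □

**Lemma 2.3.** *Assume (C). The following hold for all large $\lambda$.*

1. *An inner minimizer exists at every $\theta$ with $\inf_xJ(x|\theta)<S_*+\eta/2$.*
2. *Every inner minimizer $x_{z,v}$ with $l\le S_*+\eta/2$ has $z\in K$ and $\|v\|=O(\varepsilon)$.*
3. *A profiled estimate exists, and its loss is at most $S_*$.*

*Proof.* Take $\varepsilon$ so small that $(1+\kappa\varepsilon)^2(S_*+\eta/2)\le S_*+\eta$. Then item 2 follows from (4).

For item 1, a minimizing sequence has bounded $v_j$, and by (3) it eventually has $z_j\in K$. Pass to a subsequence and apply Lemma 2.2 and the weak lower semicontinuity of the norm.

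For item 3, apply item 1 at a point of $Z_*$ to get $\inf H_\lambda\le S_*$. Take inner minimizers $x_{z_j,v_j}$ whose losses tend to $\inf H_\lambda$. By item 2 we may assume that $z_j\to z=(a,\theta)$ and that $v_j\to v$ weakly. For any $a'\in\mathcal A$ and $v'\in L^2$,
$$J(x_{z,v}|\theta)\le\liminf_jJ(x_{z_j,v_j}|\theta_j)\le\lim_jJ(x_{(a',\theta_j),v'}|\theta_j)=J(x_{(a',\theta),v'}|\theta).$$
So $x_{z,v}$ is an inner minimizer. Its loss is $\inf H_\lambda$ by Lemma 2.2. □

Now assume (D$_\beta$). Let $\Phi(t,u)$ be the transition matrix of the equation linearized along $x_{z,v}$. By the variational equation, the $L^2$ gradient of $v\mapsto l(x_{z,v})$ is $2q(z,v)$, where
$$q(z,v)(u)=\frac12\sum_k\operatorname{sign}(t_k-s)\,1_{I_k}(u)\,\Phi(t_k,u)^\top\nabla_k\ell .$$
Here $\nabla_k\ell$ is the gradient of $\ell$ in its $k$th argument, evaluated along $x_{z,v}$. We call
$$E(z)=\|q(z,0)\|^2$$
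the *adjoint energy*. It measures how quickly a small forcing can improve the fit of the solution $x_{z,0}$.

**Lemma 2.4.** *Assume (C) and (D$_\beta$). Then $E$ is $\beta$-Hölder on $K$. Let $z\in K$, and suppose either that $v=-\varepsilon q(z,0)$ or that $x_{z,v}$ is an inner minimizer with $l\le S_*$. Then, uniformly as $\varepsilon\to0$,*
$$l(x_{z,v})=S(z)-2\varepsilon E(z)+O(\varepsilon^{1+\beta}),\qquad J(x_{z,v}|\theta)=S(z)-\varepsilon E(z)+O(\varepsilon^{1+\beta}). \tag{5}$$

*Proof.* On $K\times\{\|v\|\le1\}$, Gronwall's inequality shows that $x_{z,v}$ is bounded and Lipschitz in $(z,v)$ for the uniform norm. Hence $\partial f/\partial x$ along the trajectory, $\Phi$ and $\nabla\ell$ are bounded and $\beta$-Hölder in $(z,v)$. The same then holds for $q$ and $E$.

An inner minimizer is stationary in $v$, so
$$v=-\varepsilon q(z,v). \tag{6}$$
In both cases, therefore, $v=-\varepsilon q(z,0)+O(\varepsilon^{1+\beta})$. It follows that $\lambda\|v\|^2=\varepsilon E(z)+O(\varepsilon^{1+\beta})$. Substituting in
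$$l(x_{z,v})=S(z)+2\langle q(z,0),v\rangle+O(\|v\|^{1+\beta})$$
gives (5). □

### 2.3 The outer optimization

We first give a bound that holds at finite $\lambda$.

**Theorem 2.2.** *Suppose that an inner minimizer exists for every $\theta\in\Theta$. Then every profiled estimate satisfies*
$$H_\infty(\theta(\lambda))\le S(z(\lambda))\le(1+\kappa/\lambda)^2S_* . \tag{7}$$
*Suppose instead that the inner optimization is restricted to an arbitrary class $\mathcal X$ of admissible functions. Assume that for every $\theta$ it has a minimizer with $J\le H_\infty(\theta)+\xi$, where $\xi\ge0$. Then for $\lambda>\kappa$,*
$$\sqrt{S(z(\lambda))}\le\frac{\lambda+\kappa}{\lambda-\kappa}\sqrt{S_*+\xi}+\sqrt{\frac{\kappa\xi}{\lambda-\kappa}} . \tag{8}$$

*Proof.* Write $\hat x=x_{z,v}$ and $\hat l=l(\hat x)$. In the first case $\hat l\le\inf_\theta H_\infty(\theta)=S_*$, and (4) gives (7).

In the second case $\hat l\le S_*+\xi$. By (3),
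$$\hat l+\lambda\|v\|^2\le S(z)+\xi\le\big(\sqrt{\hat l}+\sqrt\kappa\,\|v\|\big)^2+\xi.$$
Solving this quadratic inequality gives
$$\|v\|\le\frac{2\sqrt{\kappa\hat l}}{\lambda-\kappa}+\sqrt{\frac{\xi}{\lambda-\kappa}} .$$
A second use of (3) gives (8). □

Inequality (8) applies to spline spaces, with $\xi$ the approximation error in $J$. It also recovers the theorem of [Hooker 2007] for a locally Lipschitz loss. We read that theorem with $\Theta$ compact and with the bounded class $\mathcal X$ containing the best exact solution for each $\theta$. On bounded sets such a loss satisfies (A2) after adding a constant and scaling the weights, and we have $\xi=0$. Thus $H_\infty(\theta(\lambda))\to S_*$. Lemma 2.2 shows that $H_\infty$ is lower semicontinuous, so $\theta(\lambda)$ tends to its minimizer when that is unique.

We now return to the unrestricted inner problem.

**Theorem 2.3.** *Assume (C). Profiled estimates exist for all large $\lambda$, and $\operatorname{dist}(z(\lambda),Z_*)\to0$. The following hold uniformly over the choice of estimate.*

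1. *Under (G$_m$), $\operatorname{dist}(z(\lambda),Z_*)=O(\lambda^{-1/m})$.*
2. *Under (D$_\beta$), every limit point of $z(\lambda)$ maximizes $E$ over $Z_*$. With $E_*=\max_{Z_*}E$,*
$$\min_\Theta H_\lambda=S_*-2E_*/\lambda+o(1/\lambda).$$
3. *Under (G$_m$) and (D$_\beta$), $\operatorname{dist}(z(\lambda),Z_*)=O(\lambda^{-1/(m-\beta)})$.*

*These exponents are optimal. For every $m\ge2$ and $\beta\in[0,1]$ there is a least squares problem with a single best fit $(a^*,\theta^*)$ such that*
$$|\theta(\lambda)-\theta^*|\ge c'\lambda^{-1/(m-\beta)}$$
*for some $c'>0$ and all large $\lambda$. It satisfies (C) and (G$_m$). It satisfies (D$_\beta$) if $\beta>0$, and $f$ is locally Lipschitz in $(x,\theta)$ if $\beta=0$.*

*Proof.* Write $\hat z=z(\lambda)$. By Lemma 2.3 and (4), we have $\hat z\in K$ and $S(\hat z)\le(1+\kappa\varepsilon)^2S_*$. Compactness gives convergence to $Z_*$, and (G$_m$) gives item 1.

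Now assume (D$_\beta$), and choose $z'=(a',\theta')\in Z_*$ with $E(z')=E_*$. By Lemma 2.3 there is an inner minimizer $x''$ at $\theta'$. Its loss is at most $S_*$, and $z''=(x''(s),\theta')$ lies in $K$.

The point $z''$ need not be close to $z'$, so we compare values only. Using the competitor $x_{z',v}$ with $v=-\varepsilon q(z',0)$, (5) gives
$$J(x''|\theta')\le S_*-\varepsilon E_*+O(\varepsilon^{1+\beta}).$$
Eliminating $E(z'')$ between the two expansions (5) for $x''$ gives
$$l(x'')=2J(x''|\theta')-S(z'')+O(\varepsilon^{1+\beta})\le S_*-2\varepsilon E_*+O(\varepsilon^{1+\beta}).$$
The outer optimization ensures that $l(\hat x)\le l(x'')$. Applying (5) to $\hat x$, we obtain
$$0\le S(\hat z)-S_*\le2\varepsilon\big(E(\hat z)-E_*\big)+O(\varepsilon^{1+\beta}). \tag{9}$$

It follows that $\liminf E(\hat z)\ge E_*$. All limit points lie in $Z_*$, so $E(\hat z)\to E_*$. Then (9) gives $S(\hat z)-S_*=o(\varepsilon)$, and (5) completes item 2.

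For item 3, let $\delta=\operatorname{dist}(\hat z,Z_*)$. Comparison with a nearest point of $Z_*$ gives $E(\hat z)-E_*\le C\delta^\beta$. By (9) and (G$_m$),
$$c\,\delta^m\le C\varepsilon(\delta^\beta+\varepsilon^\beta).$$
Either $\delta\le\varepsilon$ or $\delta^{m-\beta}=O(\varepsilon)$. Since $m-\beta\ge1$, item 3 follows in both cases.

The lower bounds are proved in Section 3.2. □

### 2.4 Analytic equations

Theorem 2.3 leaves open whether $\theta(\lambda)$ converges when $E$ has several maximizers on $Z_*$. We settle this under the following condition.

**(An)** The function $\ell$ is real analytic, and $\mathcal A$ and $\Theta$ are subanalytic (for example, boxes or whole spaces). Each point $(x_{z,0}(u),\theta)$ with $z=(a,\theta)\in K$ and $u\in[0,T]$ has a complex neighbourhood to which all the functions $f(\cdot,t|\cdot)$ extend holomorphically, with a bound independent of $t$.

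No continuity in $t$ is required, so step inputs are allowed.

**Theorem 2.4.** *Assume (C), (D$_1$) and (An). Then (G$_m$) holds for some $m$. The set of all $z(\lambda)$ converges in Hausdorff distance, at rate $O(\lambda^{-\nu})$ for some $\nu>0$, to a nonempty compact set $Z_\infty$ of maximizers of $E$ on $Z_*$. Each $\zeta\in Z_\infty$ is the limit of a branch of profiled estimates of the form*
$$z(\lambda)=\zeta+\sum_{j\ge1}c_j\lambda^{-j/N},$$
*where $N$ is a positive integer and the series converges for large $\lambda$.*

*In particular, if $\theta(\lambda)$ is unique for large $\lambda$, then it converges and has such an expansion, whether or not the best exact fit is unique.*

We use the implicit function theorem for analytic maps between Banach spaces [Buffoni and Toland 2003]. We also use three facts about globally subanalytic sets and functions, which we call *definable* [van den Dries 1986], [Bierstone and Milman 1988], [van den Dries and Miller 1996].

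- Compact subanalytic sets are definable, as are the restrictions to them of functions analytic on a neighbourhood. First-order formulas in definable objects give definable sets. A definable family of nonempty sets has a definable selection.
- A bounded definable function of $\varepsilon>0$ is, for small $\varepsilon$, a convergent power series in $\varepsilon^{1/N}$ for some $N$.
- If continuous definable functions $g,h\ge0$ on a compact set have the same zeros, then $g\ge ch^m$ for some $c,m>0$ (Łojasiewicz's inequality).

*Proof.* We first reduce both optimizations to finite dimensions. Let $z\in K$. By the Cauchy estimates, $(x,\theta)\mapsto f(x(\cdot),\cdot|\theta)$ is analytic from a neighbourhood of $(x_{z,0},\theta)$ in $C[0,T]\times\mathbb R^p$ to $L^\infty$. The derivative in $x$ of the equation $x-a-\int_s^{\,\cdot}(f+v)=0$ is the identity minus a Volterra operator, so it is invertible. Hence $x_{z,v}$, $l(x_{z,v})$ and $q(z,v)$ are analytic near $K\times\{0\}$.

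At $\varepsilon=0$, the derivative of $v+\varepsilon q(z,v)$ in $v$ is the identity. Apply the implicit function theorem again and use the compactness of $K$. We obtain $r,\varepsilon_1>0$ and a function $v(z,\varepsilon)$, analytic near $K\times[0,\varepsilon_1]$, that is the only solution of (6) with $\|v\|<r$. Define the analytic functions
$$\tilde l(z,\varepsilon)=l(x_{z,v(z,\varepsilon)}),\qquad\tilde J(z,\varepsilon)=\tilde l(z,\varepsilon)+\varepsilon\|q(z,v(z,\varepsilon))\|^2 .$$
For $\varepsilon>0$, $\tilde J$ is the value of $J$ at $x_{z,v(z,\varepsilon)}$. Since $S=\tilde l(\cdot,0)$ is analytic near $K$, the sets $K$ and $Z_*$ are definable. Łojasiewicz's inequality now gives (G$_m$).

Let $C_\varepsilon$ be the set of $z=(a,\theta)\in K$ such that
$$\tilde l(z,\varepsilon)\le S_*\quad\text{and}\quad\tilde J(z,\varepsilon)\le\tilde J((a',\theta),\varepsilon)\ \text{ whenever }(a',\theta)\in K.$$
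We claim that, for small $\varepsilon$, the functions $x_{z,v(z,\varepsilon)}$ with $z\in C_\varepsilon$ are exactly the inner minimizers with $l\le S_*$.

Any such inner minimizer has $z\in K$ and $v=v(z,\varepsilon)$, by Lemma 2.3 and (6). So it has $z\in C_\varepsilon$.

Conversely, let $z\in C_\varepsilon$. Then $\tilde J(z,\varepsilon)\le S_*+O(\varepsilon)<S_*+\eta/2$. By Lemma 2.3 and (6), the inner minimum at $\theta$ is attained and equals $\tilde J((a',\theta),\varepsilon)$ for some $(a',\theta)\in K$. This is at least $\tilde J(z,\varepsilon)$, which proves the claim.

Profiled estimates have $l\le S_*$. So the set $\mathcal E_\varepsilon$ of all $z(1/\varepsilon)$ is the set of minimizers of $\tilde l(\cdot,\varepsilon)$ on $C_\varepsilon$. Therefore, for small $\varepsilon_2$,
$$\mathcal E=\{(z,\varepsilon):0<\varepsilon\le\varepsilon_2,\ z\in\mathcal E_\varepsilon\}$$
is definable. Put $Z_\infty=\{\zeta:(\zeta,0)\in\overline{\mathcal E}\}$. This set is nonempty, compact and definable. By Theorem 2.3 it consists of maximizers of $E$ on $Z_*$.

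Compactness of $K$ gives $\sup_{z\in\mathcal E_\varepsilon}\operatorname{dist}(z,Z_\infty)\to0$. For $\zeta\in Z_\infty$, the bounded definable function $\varepsilon\mapsto\operatorname{dist}(\zeta,\mathcal E_\varepsilon)$ has a limit, and its lower limit is zero. These functions are 1-Lipschitz in $\zeta$, so they tend to zero uniformly on $Z_\infty$. The Hausdorff distance thus tends to zero. It is definable in $\varepsilon$, so it is $O(\varepsilon^\nu)$ for some $\nu>0$.

Finally, select definably a point of $\mathcal E_\varepsilon$ within $\operatorname{dist}(\zeta,\mathcal E_\varepsilon)+\varepsilon$ of $\zeta$. Its coordinates have the stated expansion. □

## 3 Calculations for particular systems

In this section $l$ is a sum of squared errors and $\mathcal A=\mathbb R^d$.

### 3.1 Linear equations and the constant $\kappa$

Consider the scalar equation $\dot x=\alpha(t)x+b(t)$. Multiply the $k$th datum and fitted value by $\sqrt{w_k}$. In these coordinates:

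- $\phi$ is the vector of values of the homogeneous solution with $x(s)=1$;
- $Q$ is the orthogonal projection onto $\phi^\perp$;
- $G:L^2\to\mathbb R^n$ is the response to the forcing $v$;
- $r_\infty$ is the residual of the best exact solution.

The inner problem is strictly convex. Its residual $r$ satisfies $Qr=r$, $v=\varepsilon G^\top r$ and $r=r_\infty-QGv$. Hence
$$r=(I+\varepsilon QGG^\top Q)^{-1}r_\infty.$$
Related formulas for linear partial differential equations appear in [van Leeuwen and Yang 2024]. If $r_\infty$ is an eigenvector of $QGG^\top Q$ with eigenvalue $\gamma$, then
$$H_\lambda=\frac{H_\infty}{(1+\gamma\varepsilon)^2},\qquad\min J=\frac{H_\infty}{1+\gamma\varepsilon}. \tag{10}$$

*Optimality in Theorem 2.1.* The matrix $\Gamma_s$ has one block for the times before $s$ and one for the times after $s$. The largest eigenvalues of the blocks are continuous in $s$. The first vanishes at $s=t_1$ and the second at $s=t_n$, so they are equal at some $s_0$. The top eigenspace of $\Gamma_{s_0}$ then has dimension at least two.

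Take $s=s_0$ and $\alpha(t)=L\operatorname{sign}(t-s_0)$, so that $GG^\top=\Gamma_{s_0}$. The top eigenspace contains a nonzero vector orthogonal to $\phi$. Take $b=0$ and use this vector as the data. Then (10) holds with $\gamma=\kappa(s_0)$, for every $\lambda$. Since (4) is valid for all $s$, we must have $\kappa(s_0)=\kappa_L$. This proves optimality. □

The constant in (7) is nearly optimal for dense designs. Let $\Theta=\{1,2\}$ and take zero data. A suitable $b$ makes $r_\infty$ any prescribed vector of $\phi^\perp$.

At $\theta=1$ use the system above, scaled so that $H_\infty(1)=R^2>1$. At $\theta=2$ take $\alpha=0$, and let $r_\infty$ be a unit eigenvector for the smallest eigenvalue $\kappa'$ of $QGG^\top Q$ on $\phi^\perp$. Testing with a vector supported on two adjacent times gives $\kappa'\le\min_kw_k(t_{k+1}-t_k)$.

By (10), profiling selects $\theta=1$ whenever $R<(\lambda+\kappa_L)/(\lambda+\kappa')$. So no factor smaller than $\big((\lambda+\kappa_L)/(\lambda+\kappa')\big)^2$ is possible in (7). For equally spaced times with weights $T/n$, we have $\kappa'=O(n^{-2})$.

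### 3.2 Optimality of the rates

Take $T=1$ and observation times $0$ and $1$, with unit weights. For $\dot x=\alpha x+b$ with constant coefficients, zero data and $s=0$, the space $\phi^\perp$ is a line. Formula (10) holds with
$$\gamma=\frac{\tanh\alpha}{2\alpha},\qquad H_\infty=\frac{b^2(e^\alpha-1)^2}{\alpha^2(1+e^{2\alpha})}.$$
The map $\alpha\mapsto\gamma$ is an analytic diffeomorphism from $(0,\infty)$ onto $(0,\frac12)$. Given functions $R(\theta)>0$ and $\gamma(\theta)\in(0,\frac12)$, we can therefore choose $\alpha(\theta)$ and $b(\theta)$, with the same regularity, so that
$$H_\lambda(\theta)=\Big(\frac{R(\theta)}{1+\varepsilon\gamma(\theta)}\Big)^2,\qquad S(a,\theta)=R(\theta)^2+(1+e^{2\alpha(\theta)})(a-a_\theta)^2. \tag{11}$$
Here $a_\theta$ has that regularity too. Condition (C) holds when $\Theta$ is compact.

**The case $\beta=1$.** Let $\Theta=[-1,1]$, $R=1+|\theta|^m$ and $\gamma=\frac14+\frac\theta8$. Then (G$_m$) and (D$_1$) hold, and $\theta^*=0$. The minimizer of (11) tends to zero and satisfies
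$$m\operatorname{sign}(\theta)|\theta|^{m-1}(1+\varepsilon\gamma)=\frac\varepsilon8\,(1+|\theta|^m).$$
Hence $\theta(\lambda)\sim(8m\lambda)^{-1/(m-1)}$.

**The case $0\le\beta<1$.** Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(u)=u$ on $[-1,1]$ and $|\psi'|\le1$. Put $h(x,\theta)=0$ for $\theta\le0$. For $\theta>0$ put
$$h(x,\theta)=\theta^\beta\rho\,\psi(x/\rho),\qquad\rho=\begin{cases}\theta,&\beta>0,\\ \theta^m,&\beta=0.\end{cases}$$
If $\beta>0$, then $h$ is homogeneous of degree $1+\beta$ and smooth away from the origin, so its gradient is $\beta$-Hölder. If $\beta=0$, it is Lipschitz for bounded $\theta$.

Let $\Theta=[-1,1]$ and $s=\frac12$, and let $c_0>0$ be a constant to be fixed below. Consider
$$\dot x_1=1+c_0|\theta|^m,\qquad\dot x_2=\operatorname{sign}(t-\tfrac12)\,h(x_2,\theta).$$
The data are $(0,0)$ for $x_1$ and $(-1,1)$ for $x_2$.

By symmetry, exact solutions have $x_2(0)=x_2(1)=\Psi_\theta(a_2)$. The maps $\Psi_\theta$ fix $0$ and are uniformly bi-Lipschitz. Thus
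$$S=\tfrac12(1+c_0|\theta|^m)^2+2a_1^2+2+2\Psi_\theta(a_2)^2.$$
So $Z_*=\{0\}$, and (C) and (G$_m$) hold.

The inner problem splits by components, giving $H_\lambda=H^{(1)}+H^{(2)}$. By (10),
$$H^{(1)}=\frac{(1+c_0|\theta|^m)^2}{2(1+\varepsilon/2)^2},\qquad H^{(2)}=\frac2{(1+\varepsilon/2)^2}\quad\text{for }\theta\le0.$$
For $\theta>0$, the second equation has Lipschitz constant $\theta^\beta$. Its constant $\kappa$ is $\gamma=(e^{\theta^\beta}-1)/(2\theta^\beta)$, and $\gamma-\frac12$ lies between two positive multiples of $\theta^\beta$. For this component, (3) and (4) give
$$J\ge\frac2{1+\gamma\varepsilon}\quad\text{for every function},\qquad H^{(2)}\ge\frac2{(1+\gamma\varepsilon)^2}. \tag{12}$$

Now consider the linear equation $\dot x_2=\theta^\beta\operatorname{sign}(t-\frac12)x_2$. By (10), its inner minimizer attains both bounds in (12). This minimizer has $a_2=0$ and $\sup|x_2|\le C_0\varepsilon$, for an absolute constant $C_0$. If $\rho\ge C_0\varepsilon$, it has the same defect in the nonlinear equation. It is then an inner minimizer for that equation too, and the second bound in (12) is an equality.

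Write $\Delta(\theta)=H_\lambda(\theta)-H_\lambda(0)$. We have shown that $\Delta\ge0$ for $\theta\le0$. For $\theta>0$, $c_0\le1$ and $\varepsilon\le1$, there are positive absolute constants $c_1,C_1,C_2$ with
$$\Delta(\theta)\ge-C_1\varepsilon\theta^\beta,\qquad\Delta(\theta)\le C_2c_0\theta^m-c_1\varepsilon\theta^\beta\quad\text{if }\rho\ge C_0\varepsilon. \tag{13}$$

Suppose first that $\beta>0$. Take $c_0=1$ and $\theta_0=\tau\varepsilon^{1/(m-\beta)}$, where $C_2\tau^{m-\beta}=c_1/2$. Since $m-\beta>1$, we have $\theta_0\ge C_0\varepsilon$ for small $\varepsilon$. Hence
$$\Delta(\theta(\lambda))\le\Delta(\theta_0)\le-\tfrac12c_1\varepsilon\theta_0^\beta.$$
So $\theta(\lambda)>0$, and the first bound in (13) gives $\theta(\lambda)^\beta\ge c_1\theta_0^\beta/(2C_1)$, as required.

Suppose now that $\beta=0$. Choose $c_0\le1$ with $C_2c_0C_0\le c_1/2$. Evaluating (13) at $\theta^m=C_0\varepsilon$ gives
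$$\Delta(\theta(\lambda))\le-c_1\varepsilon/2.$$
It remains to exclude positive $\theta$ with $\theta^m\le\tau\varepsilon$, for a small fixed $\tau\le1$. For such $\theta$ we have $|h|\le C\tau\varepsilon$.

Let $x_2$ be an inner minimizer for the second component, with defect of norm $\sigma\varepsilon$. Then $D=x_2(1)-x_2(0)\le\varepsilon(\sigma+C\tau)$. Its loss is at least $(2-D)^2/2\ge2-2D$, so
$$J\ge2-\varepsilon+\varepsilon(\sigma-1)^2-C\tau\varepsilon.$$
The competitor $\varepsilon(t-\frac12)$ has $J\le2-\varepsilon+C(\tau\varepsilon+\varepsilon^2)$. Therefore $|\sigma-1|\le C\sqrt{\tau+\varepsilon}$, and the loss is at least $2-2\varepsilon-C\varepsilon\sqrt{\tau+\varepsilon}$.

Since $H^{(2)}(0)=2-2\varepsilon+O(\varepsilon^2)$, we obtain $\Delta(\theta)\ge-C\varepsilon\sqrt{\tau+\varepsilon}$. This exceeds $-c_1\varepsilon/2$ when $\tau$ and $\varepsilon$ are small. Thus $\theta(\lambda)>(\tau\varepsilon)^{1/m}$, which completes the proof of Theorem 2.3. □

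### 3.3 A smooth equation whose estimate has no limit

Analyticity in Theorem 2.4 cannot be weakened to infinite differentiability. Let $\chi(u)=e^{-1/u}$ for $u>0$. In (11) take $\Theta=[0,\frac12]\times[-1,1]$ and
$$R=1+\chi(\theta_1)\big[1+(\theta_2-\sin(1/\theta_1))^2\big],\qquad\gamma=\frac{1+\theta_1}4,$$
with $R=1$ for $\theta_1\le0$. The field is $C^\infty$ and affine in $x$, and every inner minimizer is unique.

Minimizing over $\theta_2$ leaves $(1+\chi(\theta_1))/(1+\varepsilon\gamma)$. This is a strictly convex function on $[0,\frac12]$ divided by a positive affine one, so it has a unique minimizer. Its derivative at $0$ is negative, so that minimizer is positive.

Thus $\theta(\lambda)$ is unique and continuous in $\lambda$, with $\theta_2(\lambda)=\sin(1/\theta_1(\lambda))$. By Theorem 2.3, $\theta_1(\lambda)\to0$. Every point of $\{0\}\times[-1,1]$ is therefore a limit point of $\theta(\lambda)$.

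### 3.4 Selection in a two-compartment model

Consider the absorption and elimination model
$$\dot x_1=-\theta_1x_1,\qquad\dot x_2=\theta_1x_1-\theta_2x_2.$$
The initial values are unknown, and only $x_2$ is observed, at $n\ge3$ times. Let $\Theta\subset(0,\infty)^2$ be compact and invariant under exchange of the coordinates. Take $s=0$ and put
$$g(t)=\frac{e^{-\theta_2t}-e^{-\theta_1t}}{\theta_1-\theta_2},$$
extended by continuity to $\theta_1=\theta_2$.

The possible outputs $x_2$ form the span of $g$ and $\dot g$. This span is symmetric in $(\theta_1,\theta_2)$, so exact fitting cannot tell which rate is which.

**Corollary 3.1.** *If $S_*>0$, then every limit point of $\theta(\lambda)$ has $\theta_1\ge\theta_2$, whatever the data.*

*Proof.* A nonzero output has at most one zero, so $a\mapsto(x_2(t_k))_k$ is injective. As $\Theta$ is compact, (C) follows. Condition (D$_1$) is clear.

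Let $z\in Z_*$ have residuals $r_k=y_k-x_2(t_k)$, and define
$$\omega(u)=-\sum_{t_k>u}w_kr_k\,g(t_k-u).$$
The second row of the transition matrix is $(\theta_1g,\ \dot g+\theta_1g)$. Hence $q(z,0)=(\theta_1\omega,\ \theta_1\omega-\dot\omega)$.

The function $\omega$ is continuous and $\omega(T)=0$. The residuals are orthogonal to $g$, so $\omega(0)=0$ as well. Therefore $\int\omega\dot\omega=0$ and
$$E(z)=2\theta_1^2\|\omega\|^2+\|\dot\omega\|^2.$$

The last nonzero residual occurs at a positive time, because the residuals are orthogonal to $\dot g$ and $\dot g(0)=1$. Just before that time $\omega$ is nonzero, so $\|\omega\|>0$.

Exchanging the rates gives another point of $Z_*$ with the same residuals and the same $\omega$. If $\theta_1<\theta_2$, the exchange strictly increases $E$. Item 2 of Theorem 2.3 then excludes $z$ as a limit point. □

In this model the ordering of the two estimated rates is produced by the penalty, and carries no information about their true order.

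## References

[Attouch 1996] Attouch, H. (1996). Viscosity solutions of minimization problems. *SIAM Journal on Optimization* 6, 769–806.

[Basu and Mohammad-Nezhad 2025] Basu, S. and A. Mohammad-Nezhad (2025). On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565.

[Bierstone and Milman 1988] Bierstone, E. and P. D. Milman (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67, 5–42.

[Bonnans and Shapiro 2000] Bonnans, J. F. and A. Shapiro (2000). *Perturbation Analysis of Optimization Problems*. Springer, New York.

[Brunel and Clairon 2015] Brunel, N. J-B. and Q. Clairon (2015). A tracking approach to parameter estimation in linear ordinary differential equations. *Electronic Journal of Statistics* 9. arXiv:1410.7554.

[Buffoni and Toland 2003] Buffoni, B. and J. Toland (2003). *Analytic Theory of Global Bifurcation*. Princeton University Press.

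[Fiacco and McCormick 1968] Fiacco, A. V. and G. P. McCormick (1968). *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York.

[Graña Drummond and Peterzil 2002] Graña Drummond, L. M. and Y. Peterzil (2002). The central path in smooth convex semidefinite programs. *Optimization* 51, 207–233.

[Hooker 2007] Hooker, G. (2007). Theorems and calculations for smoothing-based profiled estimation of differential equations. Technical report.

[Qi and Zhao 2010] Qi, X. and H. Zhao (2010). Asymptotic efficiency and finite-sample properties of the generalized profiling estimation of parameters in ordinary differential equations. *Annals of Statistics* 38, 435–481.

[Ramsay *et al.* 2007] Ramsay, J. O., G. Hooker, D. Campbell and J. Cao (2007). Parameter estimation for differential equations: a generalized smoothing approach. *Journal of the Royal Statistical Society, Series B* 69, 741–796.

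[van den Dries 1986] van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society* 15, 189–193.

[van den Dries and Miller 1996] van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84, 497–540.

[van Leeuwen and Herrmann 2016] van Leeuwen, T. and F. J. Herrmann (2016). A penalty method for PDE-constrained optimization in inverse problems. *Inverse Problems* 32, 015007.

[van Leeuwen and Yang 2024] van Leeuwen, T. and Y. Yang (2024). An analysis of constraint-relaxation in PDE-based inverse problems. arXiv:2403.15292.
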